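# CHI-SQUARED PORTMANTEAU TESTS AND NORMAL CONFIDENCE LIMITS AT THE OPTIMAL RATE FOR ARMA MODELS WITH FINITE OR INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the errors of an ARMA model have infinite variance, the data are unusually informative. However, the procedures that use all of this precision have nonstandard limit laws, and those that keep the normal and $\chi^2$ tables give part of it up. We show that both advantages can be had together. The model is causal, invertible and identifiable, with parameter in a compact set. The errors are IID with finite Fisher information and a moment of some positive order; neither symmetry nor regular variation is assumed. Each untrimmed residual is correlated with a multivariate normal score of a projection of the next $m$ residuals, where $m$ is fixed. The resulting portmanteau statistic is $\chi^2_{m-p-q}$ up to an error $O(n^{-c})$, uniformly under bounds on the information and the moment. Against local linear alternatives visible in the first $m$ lags, it attains the best detection rate available to any test, including one that knows the error law. For Pareto-like tails of index $\alpha<2$ this rate is $n^{-1/\alpha}$. The same construction gives confidence intervals for single coefficients with normal critical values, asymptotically exact coverage and, for such tails, the optimal length $O_p(n^{-1/\alpha})$. No tail index is estimated and no resampling is needed.

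**Keywords.** ARMA models, Confidence interval, Infinite variance, Normal scores, Optimal transport, Portmanteau test

## 1. INTRODUCTION

The portmanteau test of Box and Pierce (1970) owes much of its popularity to the $\chi^2$ table. With stable Paretian errors of index $\alpha<2$ that table no longer applies. Sample autocorrelations are then of order $(\log n/n)^{1/\alpha}$ and their limits are ratios of stable variables (Davis and Resnick, 1986; Runde, 1997). Lin and McLeod (2008) obtained the corresponding limits for portmanteau statistics of ARMA residuals. Their simulations showed very slow convergence, and they recommended a Monte-Carlo test based on a fitted stable law.

Standard limits can be recovered by suppressing the large observations. Lee and Ng (2010), Bouhaddioui and Ghoudi (2012) and Cui et al. (2012) used trimmed or ranked residuals, whose autocorrelations are of order $n^{-1/2}$. Ling (2005) obtained asymptotically normal estimates at rate $n^{1/2}$ by self-weighting. The tail trimming of Hill (2013) and Wu and Cui (2018) gives normal limits at faster rates, though still short of $n^{1/\alpha}$. The full rate $n^{1/\alpha}$ is reached by least absolute deviations and maximum likelihood (Davis et al., 1992; Davis, 1996; Andrews et al., 2009). Their limit laws are intractable and are approximated by a bootstrap with reduced resample size (Davis and Wu, 1997).

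The conflict has a simple source. At the full rate, the information lies in the few observations that follow the largest shocks, so there is nothing for a central limit theorem to average. Moreover, even an estimation error of order $n^{-1/\alpha}$ moves those observations by amounts of order one. We deal with the second difficulty by projecting out the estimation error before any nonlinear transformation is made. We deal with the first by transforming the projected residuals so that each summand is already normal. We know of no earlier procedure that combines the standard tables with the full rate.

Several ingredients are borrowed. The projection is that of Box and Pierce (1970), used in the spirit of Neyman (1959). Correlations with one raw and one ranked factor appear in Carcea and Serfling (2015). Multivariate ranks defined by optimal transport are due to Chernozhukov et al. (2017) and Hallin et al. (2021), and their Gaussian version is studied by Deb et al. (2021). The portmanteau tests of Hallin and Puri (1988) and Hallin and Liu (2022) use rank scores in both factors. Our treatment of the estimated transport map rests on an inequality of Carlier et al. (2024).

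The assumptions are given in §2. In §3 we state a normal approximation for an IID series that holds whatever the weight of the tails. The diagnostic check, its null distribution and its power are in §4, and confidence limits are in §5. Proofs are given in Appendices A to D.

## 2. THE MODEL AND THE ERROR DISTRIBUTIONS

We observe $X_1,\dots,X_n$ from the stationary solution of
$$\phi(B)X_t=\theta(B)Z_t,\tag{1}$$
where $B$ is the backshift operator, $\phi(z)=1-\sum_1^p\phi_iz^i$ and $\theta(z)=1-\sum_1^q\theta_iz^i$. Put $d=p+q$, $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^T$ and $\pi_\beta(z)=\phi(z)/\theta(z)=\sum\pi_j(\beta)z^j$.

Call $\beta$ *admissible* if $\phi$ and $\theta$ have no zero in $|z|\le1$ and no common zero, and if $|\phi_p|+|\theta_q|>0$ when $p,q\ge1$. The true value $\beta_0$ lies in a given compact set $\mathcal B$ of admissible values. The residuals are
$$e_t(\beta)=\sum_{j=0}^{t-1}\pi_j(\beta)X_{t-j}.$$
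The number of lags $m$ is fixed. For any series we write $x_t^+=(x_{t+1},\dots,x_{t+m})^T$.

For $0<\gamma\le1$ and $K<\infty$, let $\mathcal C=\mathcal C(\gamma,K)$ be the class of laws with an absolutely continuous density $f$ such that
$$\int f'^2/f\le K,\qquad \int|x|^\gamma f(x)\,dx\le K.\tag{2}$$
The errors $Z_t$ are IID with law $F\in\mathcal C$. They need not be centred.

Every nondegenerate stable law satisfies eqn. (2) for some $\gamma$ and $K$, because a sum of three independent variables with densities of bounded variation has finite Fisher information (Bobkov et al., 2014). The standard symmetric stable laws with $0<\alpha_0\le\alpha\le2$ lie in a single class, as their representation as normal scale mixtures shows. Student laws are covered, and so are laws outside every domain of attraction. Densities with jumps are excluded.

The natural scale of the problem is
$$b=b_n=\Big(\sum_{t=1}^nZ_t^2\Big)^{1/2}.$$
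In probability, $b$ is of exact order $n^{1/2}$ when the variance is finite. It is of exact order $n^{1/\alpha}$ for Pareto-like tails, that is, when $x^\alpha\Pr(|Z_t|>x)$ has a finite positive limit and $\alpha<2$.

## 3. NORMAL-SCORE AUTOCORRELATIONS OF A RANDOM SERIES

### *3.1 Asymptotic Distribution*

Throughout, $\xi$ denotes a standard normal vector in $\mathbb R^k$. The following theorem is proved in Appendix A.

**THEOREM 1.** *Let $F\in\mathcal C$ and $\kappa>0$. Suppose that $G:\mathbb R^m\to\mathbb R^k$ satisfies $|G|\le2\log n$, and that $G(Z_0^+)$ can be coupled with $\xi$ so that $E|G(Z_0^+)-\xi|^2\le n^{-\kappa}$. Put*
$$S=\frac{\sum_{t=1}^n(Z_t-\bar Z)\,G(Z_t^+)}{\{\sum_{t=1}^n(Z_t-\bar Z)^2\}^{1/2}}.$$
*Then $|\Pr(S\in A)-\Pr(\xi\in A)|\le Cn^{-c}$ for every centred ball and every half-space $A$. The constants $C,c>0$ depend only on $\gamma,K,m,k$ and $\kappa$.*

**Remark 1:** With light tails, $S$ is normal because it has many small terms. With heavy tails, it is normal because it is a combination of a few independent normal vectors, with weights whose squares sum to one. The proof handles the two mechanisms together, which is why the bound is uniform across $\alpha=2$.

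### *3.2 Multivariate Normal Scores*

A suitable $G$ can be learned from a short stretch of data. Fix $\kappa>0$ and take $n^\kappa\le N\le n^{1-\kappa}$. Choose points $\xi_1,\dots,\xi_N\in\mathbb R^k$ with $|\xi_j|\le\log n$ whose empirical law can be coupled with $\xi$ with mean square error $O(n^{-\kappa})$. For $\kappa<1/(2k)$, one may take all vectors whose coordinates are normal quantiles $\Phi^{-1}\{j/(J+1)\}$, $1\le j\le J$, with $J=\lceil n^{1/(2k)}\rceil$.

Given training vectors $w_1,\dots,w_N$, relabel the $\xi_j$ so that $\sum w_j\cdot\xi_j$ is maximal. The dual of this assignment problem supplies numbers $a_j$ such that the maximum in
$$U(w)=\max_j\,(w\cdot\xi_j-a_j)$$
is attained at $j=i$ when $w=w_i$. The *normal score* $g(w)$ is the point $\xi_j$ with the least maximizing index. Thus $g(w)$ is a subgradient of the convex function $U$ at $w$, and $\xi_i$ is a subgradient at $w_i$. For $k=1$, $g$ is nondecreasing and is essentially the usual normal score of the rank of $w$.

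## 4. DIAGNOSTIC CHECK FOR FITTED ARMA MODELS

### *4.1 The Test Statistic*

Let $\mathbf X(\beta)$ be the $m\times d$ matrix whose $(j,i)$ entry is the coefficient of $z^j$ in $\partial\log\pi_\beta(z)/\partial\beta_i$. Its columns come from the series $-z^i/\phi(z)$ and $z^i/\theta(z)$. For an autoregression it is, apart from sign, the matrix of Box and Pierce (1970).

Let $m>d$ and $k=m-d$. Let $\mathbf A(\beta)$ be the $k\times m$ matrix that sends $(x_1,\dots,x_m)^T$ to the coefficients of $z^{d+1},\dots,z^m$ in $\phi(z)\theta(z)\sum x_jz^j$. It has rank $k$, and $\mathbf A\mathbf X=0$. Hence
$$P(\beta)=(\mathbf A\mathbf A^T)^{-1/2}\mathbf A\tag{3}$$
is smooth in $\beta$, has orthonormal rows and annihilates $\mathbf X(\beta)$. Put $\ell=\lceil\log^2n\rceil$.

**Step 1.** Let $n'=\lfloor n/2\rfloor$. Minimize over $\mathcal B$ the sum of absolute residuals of the series $X_t-X_{t+n'}$, $1\le t\le n'$. Round the minimizer to the grid $e^{-\ell}\mathbb Z^d$ and call the result $\hat\beta$.

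**Step 2.** Let $\tilde\beta$ be the estimate obtained in the same way from the first $n_0=mN$ observations alone. Construct $g$ as in §3.2 from $w_i=P(\tilde\beta)e^+_{m(i-1)}(\tilde\beta)$, $1\le i\le N$.

**Step 3.** With sums and the mean $\bar e$ taken over $\mathcal T=\{n_0+1,\dots,n-m\}$, put
$$T(\beta)=\frac{\sum\{e_t(\beta)-\bar e(\beta)\}\;g\big(P(\beta)e_t^+(\beta)\big)}{\big[\sum\{e_t(\beta)-\bar e(\beta)\}^2\big]^{1/2}},\qquad Q=|T(\hat\beta)|^2.\tag{4}$$

The differencing in Step 1 makes the errors symmetric and removes their location. When $d=0$ nothing is estimated and $Q$ is a test of randomness.

### *4.2 Asymptotic Distribution of $Q$*

**THEOREM 2.** *Let $m>p+q$. There are constants $C,c>0$ such that, under eqn. (1) and for all large $n$,*
$$\sup_{F\in\mathcal C}\ \sup_{\beta_0\in\mathcal B}\ \sup_x\ \big|\Pr(Q\le x)-\Pr(\chi^2_{m-p-q}\le x)\big|\le Cn^{-c}.$$

The proof is given in Appendix C.

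**Remark 2:** The proof uses only the rate of the estimator. The $\chi^2$ limit, without the error bound, therefore holds for any estimator, rounded as in Step 1, such that $b|\hat\beta-\beta_0|=O_p(n^\eta)$ for every $\eta>0$. For $F\in\mathcal C$ with Pareto-like tails, this includes least squares whenever it is $(n/\log n)^{1/\alpha}$-consistent, as in Lin and McLeod (2008).

### *4.3 Local Power*

Consider the alternatives
$$\phi(B)X_t=\theta(B)\{1+\lambda h(B)\}Z_t,\qquad h(z)=\sum_{j\ge1}h_jz^j,\tag{5}$$
where $\phi$ and $\theta$ correspond to $\beta_0$, the $h_j$ decay geometrically and $\lambda=\lambda_n$.

**THEOREM 3.** *Fix $\beta_0\in\mathcal B$ and $h$, and suppose that $(h_1,\dots,h_m)^T$ is not in the column space of $\mathbf X(\beta_0)$. The law $F\in\mathcal C$ may vary with $n$. There is $\eta_0>0$ such that the following hold.*

*(a) If $|\lambda_n|b_n\to\infty$ in probability and $\Pr(|\lambda_n|b_n\le n^{\eta_0})\to1$, then $Q\to\infty$ in probability under eqn. (5).*

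*(b) If $\lambda_nb_n\to0$ in probability, then the total variation distance between the laws of $(X_1,\dots,X_n)$ under eqns. (1) and (5) tends to zero. Hence no test has limiting power above its size, even if $F$, $\beta_0$, $h$ and $\lambda_n$ are known.*

The proof is given in Appendix D. The condition on $h$ excludes departures that, to first order and up to lag $m$, are a change of $\beta$.

**Remark 3:** For Pareto-like tails the detection boundary is $n^{-1/\alpha}$. This is below the scale $(\log n/n)^{1/\alpha}$ on which ordinary residual autocorrelations fluctuate, and polynomially below the scale $n^{-1/2}$ of ranked ones. For finite variance the same statistic has boundary $n^{-1/2}$.

### *4.4 Illustrative Example*

Take an AR(1) model and $m=2$. Then $T$ correlates $e_t$ with the ordinary normal score of $e_{t+2}-\hat\phi e_{t+1}$. After a shock $Z_t$, the estimation error adds $-(\hat\phi-\phi)Z_t\,(1,\phi)$ to the next two residuals. For the largest shocks of a stable series this term does not tend to zero. In the contrast it is reduced to $(\hat\phi-\phi)^2Z_t$, which does. An omitted second autoregressive coefficient $\lambda$ contributes about $\lambda Z_t$ to the same contrast, and so remains visible.

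## 5. CONFIDENCE LIMITS FOR A SINGLE COEFFICIENT

Fix a coordinate $i$ and let $m\ge d\ge1$. The matrix $\mathbf X(\beta)$ then has rank $d$ (Appendix B). Take $k=1$, and replace eqn. (3) by the $i$th row of $(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$, scaled to unit length. Only univariate normal scores are now needed.

For $\tau\in e^{-\ell}\mathbb Z$, let $T_i(\tau)$ be the statistic $T$ of eqn. (4) at $\hat\beta$ with its $i$th coordinate replaced by $\tau$, whenever this point is admissible. Call $\tau$ an *upcrossing* of $x$ if $T_i(\tau-e^{-\ell})\le x<T_i(\tau)$. Let $\hat\tau(x)$ be an upcrossing nearest to $\hat\beta_i$, or $\hat\beta_i$ if there is none.

**THEOREM 4.** *Under eqn. (1), for each real $x$ and uniformly in $F\in\mathcal C$ and $\beta_0\in\mathcal B$,*
$$\Pr\{\beta_{0i}\le\hat\tau(x)\}\to\Phi(x),\qquad b_n\,|\hat\tau(x)-\beta_{0i}|=O_p(1).$$
*For $x>0$, the coverage probability of $[\hat\tau(-x),\hat\tau(x)]$ tends uniformly to $2\Phi(x)-1$.*

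The proof is given in Appendix D.

**Remark 4:** For Pareto-like tails the length is $O_p(n^{-1/\alpha})$, and this order cannot be improved at an interior point of $\mathcal B$. Two ARMA models at distance $\lambda$ are related as in eqn. (5), with a uniform geometric bound on $h$. By the proof of Theorem 3(b), they are indistinguishable if $\lambda=o(n^{-1/\alpha})$. An interval with uniform limiting coverage above $1/2$ must then contain both parameter values with probability bounded away from zero.

## 6. CONCLUDING REMARK

Under eqn. (2), heavy tails force neither a change of tables nor a loss of rate. The results are asymptotic and concern fixed $m$, and Theorem 3(a) concerns local alternatives only. The exponent $c$ given by the proof is small and deteriorates as $m$ grows or $\gamma$ falls. No simulations are reported, and the choice of $N$ for short series remains to be studied.

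## APPENDIX A: PROOF OF THEOREM 1

In all appendices $n$ is large, and $C,c$ are positive constants that may change from line to line. They do not depend on $n$, $F\in\mathcal C$ or $\beta_0\in\mathcal B$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Cn^{-c}$. The Euclidean norm of a finite sequence is $\|\cdot\|$.

A *class* is a residue class of time points modulo $m+1$. Given the $Z_t$ in a class, the vectors $Z_t^+$ with $t$ in that class are IID with their original law. Eqn. (2) gives $\sup f\le\int|f'|\le K^{1/2}$.

Subtracting a constant from $G$ does not change $S$. We may therefore assume that $G_t=G(Z_t^+)$ has mean zero, is bounded by $4\log n$ and has covariance $I+O(n^{-c})$. Put
$$L=n^{1/10},\qquad \varpi=\Pr(|Z_t|>L)\le KL^{-\gamma},\qquad \mu=EZ_t1(|Z_t|\le L),$$
$$A_t=Z_t1(|Z_t|>L),\qquad V_t=Z_t1(|Z_t|\le L)-\mu,\qquad\sigma^2=EV_t^2,\qquad D^2=\|A\|^2+n\sigma^2.$$
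The bounded density gives $\sigma\ge c$. A mean is within one standard deviation of a median, so $|\mu|\le C\sigma$.

*The centring and the denominator.* Let $J=\{t\le n:A_t\ne0\}$. W.h.p. $|J|\le n^{1-c}$, and then $|\sum A_t|\le n^{1/2-c}D$. Since $|V_t|\le2L$, Chebyshev's inequality gives $|\sum V_t|\le n^{1/4}D$ and $\|V\|^2=n\sigma^2\{1+O(n^{-c})\}$ w.h.p. Thus $|\bar A+\bar V|\le n^{-1/2-c}D$, and
$$\sum(Z_t-\bar Z)^2=\|A\|^2+\|V\|^2-2\mu\sum A_t-n(\bar A+\bar V)^2=D^2\{1+O(n^{-c})\}.$$
Also $E|\sum G_t|^2\le Cn$, so $(\bar A+\bar V)\sum G_t=O(n^{-c}D)$ w.h.p. It suffices to treat $D^{-1}\sum(A_t+V_t)G_t$.

*Decoupling.* Define $Z'_t$, independently over $t$, as follows. If $|Z_t|>L$, draw $Z'_t$ afresh from $F$. Otherwise put $Z'_t=Z_t$ with probability $1-\varpi$, and with probability $\varpi$ draw $Z_t'$ from $F$ conditioned on $|Z|>L$. Then the $Z'_t$ are IID with law $F$, they are independent of the sequence $(A_t)$, and $\Pr(Z_t\ne Z'_t)\le2\varpi$. With primes denoting quantities formed from $Z'$,
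$$E|G_t-G'_t|^2\le C\ell\varpi,\qquad E(V_t-V'_t)^2=2\varpi(\sigma^2+\mu^2)\le C\varpi\sigma^2.$$
Apply Chebyshev's inequality within each class, given its $Z_t$. This shows that $\sum A_t(G_t-G'_t)=O(n^{-c}D)$ w.h.p. The terms $V_tG_t-V'_tG'_t$ are centred and $m$-dependent, with second moment at most $C\ell\varpi\sigma^2$, so their sum obeys the same bound. We are left with $D^{-1}\sum(A_t+V'_t)G'_t$.

*Reduction to independent terms.* Let $J_0$ consist of those $t\in J$ for which $(t,t+m]$ contains no point of $J$. Markov's inequality within classes gives $\sum_{J\setminus J_0}A_t^2\le n^{-c}D^2$ w.h.p. Condition now on a sequence $(A_t)$ satisfying this bound and $|J|\le n^{1-c}$. This fixes $D$. Delete

- the terms $A_tG'_t$ with $t\notin J_0$;
- the terms $V'_tG'_t$ for which $[t,t+m]$ meets a window $(s,s+m]$ with $s\in J_0$;
- $m$ consecutive terms $V'_tG'_t$ after every $\lceil L\rceil$ time points.

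The $G'_t$ are $m$-dependent. The $V'_tG'_t$ are uncorrelated, each with covariance $\sigma^2\mathrm{Cov}(G_t)$. Hence the deleted terms have a sum with mean square $O(n^{-c}D^2)$.

The vectors $G'_t$, $t\in J_0$, and the remaining block sums of $V'_tG'_t$ depend on disjoint sets of variables, and so are independent. Replace each of these $G'_t$ by its coupled standard normal vector. The coupling errors are independent and centred, so the total mean square error is at most $n^{-\kappa}D^2$.

After division by $D\ge cn^{1/2}$, the block sums are bounded by $Cn^{-3/10}\log n$ and have bounded total variance. By Lindeberg's argument, replacing them with normal vectors of the same covariances costs $O(n^{-3/10}\log n)$ for test functions with three bounded derivatives. The resulting normal vector has covariance $I+O(n^{-c})$. Therefore
$$|E\varphi(S)-E\varphi(\xi)|\le Cn^{-c}\|\varphi\|_{C^3}.$$
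Smoothing the indicator of a ball or half-space over a distance $\delta$ gives an error $C(\delta+n^{-c}\delta^{-3})$. Take $\delta=n^{-c/4}$. $\Box$

## APPENDIX B: PRELIMINARY RESULTS

### *B.1 The Residuals*

From now on the data follow eqn. (5) with $|\lambda|\le1$; eqn. (1) is the case $\lambda=0$. The parameter $\beta$ ranges over a fixed compact admissible neighbourhood of $\mathcal B$. The matrix $P(\beta)$ is that of §4 or §5. Put
$$P_0=P(\beta_0),\qquad W_t=P_0Z_t^+,\qquad r=|\beta-\beta_0|+|\lambda|,$$
and let $\mathcal F_t$ be generated by the errors up to time $t$.

Write $\pi_\beta(1+\lambda h)/\pi_{\beta_0}=1+\sum_{j\ge1}\psi_jz^j$. For a suitable $\rho<1$, with $R_t=\sum_{j\ge0}\rho^j|Z_{t-j}|$, we have $ER_t^\gamma\le C$ and
$$e_t(\beta)=Z_t+\sum_{j\ge1}\psi_jZ_{t-j}+O(\rho^tR_0),\qquad|\psi_j|\le Cr\rho^j.\tag{6}$$
The remainder is $\mathcal F_0$-measurable. Taylor's formula gives
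$$v(\beta):=P(\beta)(\psi_1,\dots,\psi_m)^T=P_0\mathbf X(\beta_0)(\beta-\beta_0)+\lambda P_0(h_1,\dots,h_m)^T+O(r^2).\tag{7}$$

By admissibility, the linear map $(x,y)\mapsto\theta(z)\sum_1^px_iz^i-\phi(z)\sum_1^qy_iz^i$ is injective. A nontrivial combination of the series defining $\mathbf X$ is therefore a nonzero polynomial of degree at most $d$, without constant term, divided by $\phi\theta$. So $\mathbf X$ has rank $d$ when $m\ge d$. Up to sign, the same map at $\beta_0$ sends $\beta-\beta_0$ to the numerator of $\pi_\beta/\pi_{\beta_0}-1$. By compactness,
$$\Big(\sum_{j\ge1}\psi_j^2\Big)^{1/2}\ge c|\beta-\beta_0|-C|\lambda|.\tag{8}$$

### *B.2 Bounds for Self-Normalized Sums*

Let $\bar z$ be the mean of the $Z_t$ over $\mathcal T$, rounded to a multiple of $e^{-\ell}$, and put $Y_t=Z_t-\bar z$ for $t\in\mathcal T$. The rounding serves only to restrict $\bar z$ to a grid. Note that $\sum Y_t=O(ne^{-\ell})$ is smaller than any power of $n$.

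**LEMMA 1.** *(a) Let $O_t\ge0$ be a function of the errors that does not involve $Z_t$ and involves at most $n/2$ of $Z_1,\dots,Z_n$. Then $E(\sum_1^nZ_t^2O_t/b^2)\le2\max EO_t$. This holds for any IID sequence with a continuous law.*

*(b) Let $I\subset\{1,\dots,n\}$ be fixed, with $|I|\ge n/(4m)$. W.h.p., $\sum_I(Z_t-z)^2\ge c\sum_IZ_t^2$ for all real $z$. Also, w.h.p.,*
$$cn^{1/2}\le b\le n^C,\qquad\sum_{t=0}^nR_t^2\le Cb^2,\qquad|\bar z|\le Cbn^{-1/2},\qquad cb\le\|Y\|\le Cb.$$

*(c) W.h.p., $|\sum_{\mathcal T}Y_tZ_{t-i}|\le n^{-c}b^2$ for all $1\le i\le\ell$.*

*Proof.* (a) Remove from $b^2$ the variables involved in $O_t$. The ratio of $Z_t^2$ to what remains is independent of $O_t$ and has mean at most $2/n$.

(b) W.h.p. three quarters of the $Z_t$, $t\in I$, lie in $[-C,C]$, and no interval of length $c$ contains half of them. Then $\sum_I(Z_t-z)^2\ge cn(1+z^2)$ for all $z$. This gives the first claim and $b\ge cn^{1/2}$. The moment bound gives $b\le n^C$ and $R_0\le n^{1/2}$ w.h.p., and the bound on $\sum R_t^2$ follows by Young's inequality. By exchangeability, the time points outside $\mathcal T$ carry an expected fraction $O(n^{-\kappa})$ of $b^2$. The remaining claims follow.

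(c) We use the permutation moments of Wald and Wolfowitz (1943). After exact centring and scaling, the errors in $\mathcal T$ become exchangeable variables $y_t$ with $\sum y_t=0$ and $\sum y_t^2=1$. These identities give $Ey_1^2y_2^2=O(n^{-2})$, $Ey_1^2y_2y_3=O(n^{-3})$ and $Ey_1y_2y_3y_4=O(n^{-4})$. Each autocorrelation thus has second moment $O(1/n)$. There remain at most $\ell$ terms with $t-i\notin\mathcal T$. Their $y_t^2$ have expected sum $O(\ell/n)$, and the Cauchy–Schwarz inequality bounds their contribution. $\Box$

**LEMMA 2.** *Consider at most $e^{C\ell}$ sequences $(x_t)_{t\le n}$ and any filtration $(\mathcal G_t)$. Suppose that $x_t$ is $\mathcal G_{t+m}$-measurable, $E(x_t\mid\mathcal G_t)=0$ and $|x_t|\le a_t$, where $a_t$ is $\mathcal G_t$-measurable. Put*
$$\nu=1+\max a_t+\Big\{\sum E(|x_t|^2\mid\mathcal G_t)\Big\}^{1/2}.$$
*W.h.p., $|\sum x_t|\le C\ell\nu$ for all of these sequences that have $\nu\le e^\ell$.*

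*Proof.* Freedman (1975) showed that, for a real martingale with increments bounded by $a$, the probability of reaching $y$ with total conditional variance at most $a^2$ is at most $\exp\{-y^2/(2a^2+2ay)\}$. Apply this to each coordinate of $\pm x_t1(a_t\le a)$, along each residue class modulo $m$, with $y=C'\ell a$. For large $C'$, a union bound over the sequences and over the powers of two $a\le2e^\ell$ gives the result. $\Box$

In every application below, $\nu\le n^C$ w.h.p.

### *B.3 The Estimator*

For regularly varying errors, the rate of least absolute deviations is due to Davis et al. (1992) and Davis (1996). We need a version that is uniform over $\mathcal C$.

**LEMMA 3.** *Fix $0<\eta\le1/4$. W.h.p., if $|\lambda|b\le n^{\eta/4}$ then $(|\hat\beta-\beta_0|+|\lambda|)\,b\le n^\eta$. The constants may depend on $\eta$.*

*Proof.* Put $L=n^{\eta/4}$ and $\varepsilon_t=Z_t-Z_{t+n'}$. The variables $\varepsilon_1,\dots,\varepsilon_{n'}$ are IID and symmetric with bounded density. We have $\Pr(|\varepsilon_t|\le x)\ge cx$ for $x\le1$, as is seen by cutting $[-C,C]$ into intervals of length $x$ and asking that both errors fall in the same one.

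For independent errors $Z,Z'$ and small $x$, we have $\Pr(|Z-Z'|\le x|Z|\mid Z)\le Cx^{\gamma/2}$. This follows from the bounded density if $|Z|\le x^{-1/2}$, and from the moment bound otherwise. Take $x=4/L$ and apply Markov's inequality given either half of the sample. It follows that $b\le L\|\varepsilon\|$ w.h.p.

Let $s_t=\sum_{j=1}^{t-1}\psi_j\varepsilon_{t-j}$. The residuals in Step 1 differ from $\varepsilon_t+s_t$ by terms whose absolute sum is at most $C\sum_{j\ge0}\rho^j|\varepsilon_{-j}|$, which is at most $L$ w.h.p. The objective function therefore equals $\sum|\varepsilon_t|+\Sigma_1+\Sigma_2+O(L)$, where
$$\Sigma_1=\sum(|s_t|-|\varepsilon_t|)_+,\qquad\Sigma_2=\sum\mathrm{sgn}(s_t\varepsilon_t)\min(|s_t|,|\varepsilon_t|).$$
Put $V=\sum\min(s_t^2,\varepsilon_t^2)$. W.h.p. the following hold at $\beta_0$ and at all grid points:
$$|\Sigma_2|\le C\ell(1+V^{1/2}),\qquad\sum\min(s_t^2,1)\le C(\Sigma_1+\ell^2),\tag{9}$$
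$$\sum s_t^21(|\varepsilon_t|>L)\le n^{-c}r^2\|\varepsilon\|^2,\qquad\|s\|^2\ge\Big(\sum\psi_j^2-Cr^2n^{-1/4}\Big)\|\varepsilon\|^2.\tag{10}$$

The first bound is Lemma 2, applied given all the $|\varepsilon_t|$. For the second, $\min\{1,(|s_t|-|\varepsilon_t|)_+\}$ has conditional mean $\mu_t\ge c\min(s_t^2,1)$ and conditional variance at most $\mu_t$. Lemma 2 gives $\sum\mu_t\le\Sigma_1+C\ell\{1+(\sum\mu_t)^{1/2}\}$, which implies the claim. The third follows from $s_t^2\le Cr^2\sum_{j<t}\rho^j\varepsilon_{t-j}^2$ and Lemma 1(a).

For the fourth, let $\Gamma_{ij}=\sum\varepsilon_{t-i}\varepsilon_{t-j}/\|\varepsilon\|^2$, summed over $\max(i,j)<t\le n'$. Symmetry and exchangeability give $E\Gamma_{ij}^2\le1/n'$ for $i\ne j$, and $E|1-\Gamma_{ii}|\le i/n'$. Hence $\sum\rho^{i+j}|\Gamma_{ij}-1(i=j)|\le n^{-1/4}$ w.h.p., as required.

Now suppose that $|\lambda|b\le L$. At $\beta_0$ we have $\|s\|\le CL$. The terms of $\Sigma_1$ are bounded by $|s_t|$ and have conditional means at most $Cs_t^2$. By Lemma 2, $\Sigma_1+\Sigma_2\le C\ell L^2$ at $\beta_0$. Rounding changes the objective by at most $1$ w.h.p. So at $\hat\beta$,
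$$\Sigma_1\le C\ell(L^2+V^{1/2}),\qquad\|s\|\le V^{1/2}+\Sigma_1\le C\ell(L^2+V^{1/2}).$$
If $|\hat\beta-\beta_0|$ is at most a large constant times $|\lambda|$, there is nothing to prove. Otherwise eqns. (8) and (10) give $\|s\|\ge cr\|\varepsilon\|$. Splitting $V$ according to whether $|\varepsilon_t|\le L$, and using eqns. (9) and (10), we get
$$V\le CL^2(\Sigma_1+\ell^2)+Cn^{-c}\|s\|^2\le C\ell L^2(L^2+V^{1/2})+C\ell^2n^{-c}(L^2+V^{1/2})^2.$$
Thus $V^{1/2}\le C\ell L^2$ and $\|s\|\le C\ell^2L^2$. Finally, $rb\le Lr\|\varepsilon\|\le C\ell^2L^3\le n^\eta$. $\Box$

### *B.4 The Score Map*

In this subsection, expectations involving $g$ are over a fresh error vector $Z^+$, with the training sample fixed, and $W=P_0Z^+$. Let $\mathrm{osc}(w,\delta)$ be the diameter of the set of all subgradients of $U$ at points within distance $\delta$ of $w$. Corollary 2.2 of Carlier et al. (2024) states that, for a convex Lipschitz function $U$ on $\mathbb R^k$ and any ball of radius $L$,
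$$\int_{\text{ball}}\mathrm{osc}(w,\delta)^2\,dw\le C_k(L+4\delta)^{k-1}\,\mathrm{Lip}(U)^2\,\delta.$$
Here $\mathrm{Lip}(U)^2\le\ell$. The density of $W$ is bounded, because some $k\times k$ minor of $P_0$ is bounded away from zero. For $\delta<1$, split according to whether $|Z^+|\le L=\delta^{-1/(k+\gamma)}$. The two parts contribute $C\ell L^k\delta$ and $C\ell L^{-\gamma}$ to the expectation below. Hence, for all $s\in\mathbb R^k$ and $\delta>0$,
$$E\,\mathrm{osc}\{W+s,\ \delta(1+|Z^+|)\}^2\le C\ell\min(\delta,1)^c.\tag{11}$$

For a $k\times m$ matrix $M$ with $|M-P_0|\le1/2$, let $\Psi_M(s)=Eg(MZ^++s)$, and write $\Psi=\Psi_{P_0}$. A shift of $s$ can be transferred to the density of $Z^+$. This gives
$$\Psi_M'(s)=E\{g(MZ^++s)\,\varsigma^T\}\,M^T(MM^T)^{-1},$$
where $\varsigma$ is the vector of values of $-f'/f$ at the coordinates of $Z^+$. By eqns. (2) and (11) and the Cauchy–Schwarz inequality,
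$$|\Psi'_M|\le C\ell,\qquad|\Psi_M(s)-\Psi(s')|+|\Psi'_M(s)-\Psi'(s')|\le C\ell\min(1,\,|M-P_0|+|s-s'|)^c.\tag{12}$$

The next lemma adapts the stability argument of Carlier et al. (2024).

**LEMMA 4.** *There is $c_1>0$ such that, w.h.p., if $|\lambda|b\le n^{\kappa/16}$ then $g(W)$ can be coupled with $\xi$ so that $E|g(W)-\xi|^2\le n^{-c_1}$.*

We call such a map $g$ *good*.

*Proof.* Lemma 3, with $\eta=1/4$ and sample size $n_0$, gives $|\tilde\beta-\beta_0|+|\lambda|\le n^{-c}$. By eqn. (6), with $t=m(i-1)$,
$$|w_i-W_t|\le Cn^{-c}R_{t+m}+C\rho^tR_0.$$
So, with a smaller $c$, w.h.p. this distance is at most $n^{-c}$ for all but a fraction $n^{-c}$ of the indices $i$.

The $N$ vectors $W_{m(i-1)}$ are IID copies of $W$. Partition $[-L,L]^k$ into cubes of side $1/L$, where $L=\lceil N^{1/(4k)}\rceil$, and treat its complement as one more cell. The empirical and true cell probabilities have expected total discrepancy at most $CL^kN^{-1/2}$. Hence w.h.p. $W$ can be coupled with a uniformly chosen index $i$ so that $\Pr(|W-w_i|>n^{-c})\le n^{-c}$.

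Since $\xi_i$ is a subgradient at $w_i$, eqn. (11) gives $E|g(W)-\xi_i|^2\le n^{-c}$. Combine this with the coupling in §3.2. $\Box$

## APPENDIX C: EXPANSION OF THE STATISTIC AND PROOF OF THEOREM 2

Sums and norms are now over $\mathcal T$. For $v\in\mathbb R^k$ define
$$S(v)=\|Y\|^{-1}\sum Y_t\,g(W_t+vY_t).$$
The shift $vY_t$ must stay inside $g$, since it need not be small at the largest shocks.

**LEMMA 5.** *There is $\eta\in(0,1/10]$ with the following property. Let $v$ be nonrandom. W.h.p., for all grid points $\beta$ with $rb\le n^\eta$:*

*(a) If $|v(\beta)-v|\,b\le n^{-1/4}$, then $|T(\beta)-S(v)|\le n^{-c}$.*

*(b) Suppose that $k=1$ and $|v|b\le n^\eta$. If $\{v(\beta)-v\}b\ge-n^{-1/4}$, then $T(\beta)\ge S(v)-n^{-c}$. If $\{v(\beta)-v\}b\le n^{-1/4}$, then $T(\beta)\le S(v)+n^{-c}$.*

*The constants do not depend on $v$.*

*Proof.* In the bounds below, the exponents $c$ do not depend on $\eta\le1/10$. We then take $\eta$ small compared with them and with $\gamma$.

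For Steps 1 to 4, let $v$ range over any nonrandom set of at most $e^{C\ell}$ vectors, and consider all pairs $(\beta,v)$ with $rb\le n^\eta$ and $|v(\beta)-v|b\le n^{-1/4}$. For these pairs, $r+|v|\le Cn^\eta/b\le Cn^{-2/5}$. Define $j$ by $2^j\le b<2^{j+1}$ and put
$$\mathcal T_1=\{t\in\mathcal T:|Z_t|>n^{-\eta}2^j\},\qquad\text{so that }|\mathcal T_1|\le4n^{2\eta}.$$
W.h.p. the quadruple $(\beta,v,\bar z,j)$ lies in a nonrandom set of size $e^{C\ell}$. We apply Lemma 2 to all its members at once, and so may treat the quadruple as fixed when taking conditional expectations.

By eqn. (6), $P(\beta)e_t^+(\beta)=MZ_t^++s_t$. Here $|M-P_0|\le Cr$, the vector $s_t$ is $\mathcal F_t$-measurable, and
$$s_t=vY_t+\sigma_t,\qquad\sigma_t=v\bar z+\sum_{i=1}^\ell v_iZ_{t-i}+\zeta_t,\qquad|v_i|\le Cr\rho^i,\qquad\|\zeta\|\le2n^{-1/4}.$$
The term $\zeta_t$ collects $\{v(\beta)-v\}Z_t$, the lags beyond $\ell$ and the remainder in eqn. (6). In particular $\|s\|+\|\sigma\|\le Cn^\eta$.

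Let $H_t=1+\sum_{0<|i|\le\ell}|Z_{t+i}|$. Then $EH_t^\gamma\le C\ell$ and
$$|M-P_0|(1+|Z_t^+|)+|\sigma_t|+|v\bar z|\le Cn^{-1/4}H_t.\tag{13}$$
With the smaller of the exponents in eqns. (11) and (12), put $\omega_t=\min(1,n^{-1/4}H_t)^c$ and $\omega'_t=\min(1,n^{-1/4}|Z_t|)^c$. Both have polynomially small means. By Lemma 1(a),(b) and Markov's inequality, w.h.p.
$$\sum Y_t^2\omega_t\le n^{-c}b^2,\qquad\sum|\sigma_t|^2\omega'_t\le n^{2\eta-c}.\tag{14}$$
Write $g_t=g(MZ_t^++s_t)$. Since $g$ is $\mathcal F_{n_0}$-measurable, $E(g_t\mid\mathcal F_t)=\Psi_M(s_t)$.

*Step 1: the weights.* Let $y_t$ be any of $e_t(\beta)-Z_t$, $1$ or $Y_t$. Lemma 2 and the first part of eqn. (12) give
$$\Big|\sum y_t\{g_t-\Psi_M(0)\}\Big|\le C\ell^2(1+\|y\|)+C\ell\|y\|\|s\|\le C\ell^2n^\eta(1+\|y\|).$$
We have $\|e(\beta)-Z\|\le Cn^\eta$, and subtracting a constant from $g_t$ does not affect $T$. So the numerator of $T(\beta)$ is $\sum Y_tg_t+O(\ell^2n^{2\eta})$, where $|\sum Y_tg_t|\le C\ell^2n^\eta b$. The denominator is $\|Y\|+O(n^\eta)$. Hence
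$$T(\beta)=\|Y\|^{-1}\sum Y_tg_t+O(n^{-1/4}).$$

*Step 2: the conditional means.* Put $D_t=\Psi_M(s_t)-\Psi(vY_t)$. Apply eqn. (12) to $\Psi_M-\Psi$ between $0$ and $vY_t$, and to $\Psi_M$ between $vY_t$ and $s_t$. This gives
$$D_t=\{\Psi_M(0)-\Psi(0)\}+O(n^{-c}|vY_t|)+\Psi'(0)\sigma_t+O\{\ell|\sigma_t|(\omega_t+\omega'_t)\}.$$
Multiply by $Y_t$ and sum. The first term is negligible because $\sum Y_t$ is. The second gives $O(n^{\eta-c}b)$. So does the third, by Lemma 1(c) and the bound on $\|\zeta\|$. So does the fourth, by eqn. (14) and the Cauchy–Schwarz inequality. Therefore $|\sum Y_tD_t|\le n^{\eta-c}b$.

*Step 3: the small shocks.* Apply Lemma 2 to
$$x_t=1(t\notin\mathcal T_1)\,Y_t\{g_t-g(W_t+vY_t)-D_t\}.$$
These terms are bounded by $C\ell n^{-\eta}b$. By eqns. (11), (13) and (14), their conditional variances sum to at most $C\ell n^{-c}b^2$. Thus $|\sum x_t|\le C\ell^2(n^{-\eta}+n^{-c})b$.

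*Step 4: the large shocks.* Apply Lemma 1(a) with $O_t=1(H_t>n^{1/9})$. The probability that $H_t>n^{1/9}$ for some $t\in\mathcal T_1$ is at most $C\ell n^{2\eta-\gamma/9}$. Outside this event, eqns. (12) and (13) show that for $t\in\mathcal T_1$,
$$g_t=g(W_t+vY_t+\delta_t),\qquad|\delta_t|\le n^{-1/8},\qquad|D_t|\le n^{-c}.$$
Since $\sum_{\mathcal T_1}|Y_t|\le Cn^\eta b$, we get $|\sum_{\mathcal T_1}Y_tD_t|\le n^{\eta-c}b$.

Set $\delta_t=0$ outside $\mathcal T_1$. For small $\eta$, Steps 1 to 4 give, w.h.p. and for all the pairs considered,
$$T(\beta)=\|Y\|^{-1}\sum Y_t\,g(W_t+vY_t+\delta_t)+O(n^{-\eta/2}).\tag{15}$$

*Step 5: removal of $\delta_t$.* Now fix a single $v$, and put $O_t=\mathrm{osc}(W_t+vZ_t,2n^{-1/8})$. Within a class, given its $Z_t$, eqn. (11) gives $EO_t^2\le n^{-c}$. So w.h.p. $\sum Z_t^2O_t^2\le n^{-c}b^2$. Since $|Y_t|\le2|Z_t|$ on $\mathcal T_1$, it follows that $\sum_{\mathcal T_1}|Y_t|O_t\le n^{\eta-c}b$.

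If $|v|b\le Cn^\eta$, then $|v\bar z|\le n^{-1/8}$, and deleting $\delta_t$ changes $g(W_t+vY_t+\delta_t)$ by at most $O_t$. With eqn. (15), this proves (a).

For the first claim of (b), part (a) leaves only the case $v(\beta)\ge v$. Use eqn. (15) for the pair $(\beta,v(\beta))$. As $g$ is nondecreasing, replacing $v(\beta)$ by $v$ does not increase any term $Y_tg\{W_t+v(\beta)Y_t+\delta_t\}$. Step 5 then removes the $\delta_t$. The second claim is symmetric. $\Box$

*Proof of Theorem 2.* Take $\eta$ from Lemma 5. By Lemma 3, $rb\le n^\eta$ at $\hat\beta$ w.h.p. Since $P_0\mathbf X(\beta_0)=0$, eqn. (7) gives
$$|v(\hat\beta)|\,b\le Cn^{2\eta}/b\le n^{-1/4}.$$
By Lemma 5(a), $T(\hat\beta)=S(0)+O(n^{-c})$ w.h.p.

By Lemma 4, $g$ is good w.h.p., and it is independent of the errors after time $n_0$. Apart from the rounding of $\bar z$, $S(0)$ is the statistic of Theorem 1 with $G(z)=g(P_0z)$ and sample size $|\mathcal T|$. Apply that theorem given the training sample. Since $|\xi|$ has a bounded density, the perturbation $O(n^{-c})$ changes the probability of a centred ball by $O(n^{-c})$. $\Box$

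## APPENDIX D: PROOFS OF THEOREMS 3 AND 4

### *D.1 Growth of the Statistic*

For a unit vector $u$ and $s\ge0$, put $\Delta(w,s)=u\cdot\{g(w+su)-g(w)\}$. By convexity of $U$, this is nonnegative and nondecreasing in $s$.

**LEMMA 6.** *The following hold uniformly in $F$, $\beta_0$, $u$ and good $g$.*

*(a) For all $A,\epsilon>0$ there is $s$ such that $\Pr\{\Delta(W,s)<A\}\le\epsilon$ for large $n$.*

*(b) For large $n$, $E\min\{\Delta(W,s),1\}\ge c\min(s,1)$ for all $s\ge0$.*

*Proof.* (a) Choose $A'$ with $\Pr(|g(W)|>A')\le\epsilon/2$. For large $n$, the probability that $g(W)$ lies within distance $1$ of $(A+A'+2)u$ is bounded below. As $W$ is uniformly tight, there is a point $w'$ of bounded norm whose score lies in that ball. The subgradient inequalities give
$$s\,u\cdot g(W+su)\ge U(W+su)-U(W)\ge s\,u\cdot g(w')+\{g(w')-g(W)\}\cdot(W-w').$$
So $\Delta(W,s)\ge A+1-|g(w')-g(W)||W-w'|/s$ when $|g(W)|\le A'$. Take $s$ large.

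(b) By eqn. (2), the density $f_W$ of $W$ has an integrable weak derivative in the direction $u$, with $\int|\partial_uf_W|\le C_1$. Fix $s_0\le1$ with $C_1s_0\le1/8$, and let
$$\Omega=\{w:f_W(w+yu)\ge f_W(w)/2\ \text{ for }0\le y\le s_0\}.$$
Outside $\Omega$ we have $f_W(w)\le2\int_0^{s_0}|\partial_uf_W(w+yu)|\,dy$. Hence $\Pr(W\notin\Omega)\le1/4$.

Choose a constant $L$ with $\Pr(|W|>L-1)\le1/8$. Put $a=s_0/(8L)$ and
$$U^*(y)=\max_{|x|\le L}\{x\cdot y-U(x)\},\qquad\Gamma(y)=U^*(y+au)+U^*(y-au)-2U^*(y).$$
The function $U^*$ is convex and $L$-Lipschitz. So $\Gamma\ge0$, and Gaussian integration by parts gives $E\Gamma(\xi)\le La^2$. As $g$ is good, $E\Gamma\{g(W)\}\le La^2+o(1)$.

If $|W|\le L-1$, the maximum defining $U^*\{g(W)\}$ is attained at $x=W$. Using the trial points $W+s_0u$ and $W$ in the other two maxima, we get
$$\Gamma\{g(W)\}\ge s_0\{a-\Delta(W,s_0)\}.$$
By Markov's inequality, $\Pr\{|W|\le L-1,\ \Delta(W,s_0)\le a/2\}\le1/4+o(1)$. Therefore
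$$E[\min\{\Delta(W,s_0),1\};\,W\in\Omega]\ge a/8.$$
This proves (b) for $s\ge s_0$. For $s<s_0$, telescoping gives
$$\min\{\Delta(w,s_0),1\}\le\sum_{0\le j\le s_0/s}\min\{\Delta(w+jsu,s),1\}.$$
Integrating over $\Omega$ against $f_W$ yields $a/8\le2(1+s_0/s)\,E\min\{\Delta(W,s),1\}$. $\Box$

**LEMMA 7.** *For all real $x$ and $\epsilon>0$ there is $\Lambda$ such that, for large $n$ and uniformly in $F$, $\beta_0$ and $u$,*
$$\Pr\{g\text{ is good, and }u\cdot S(su)\le x\text{ for some }s\ge\Lambda/b\}\le\epsilon.$$

*Proof.* For good $g$, $S(0)$ is uniformly tight by Theorem 1. Also,
$$u\cdot\{S(su)-S(0)\}=\|Y\|^{-1}\sum|Y_t|\,\Delta(W_t,s|Y_t|),\tag{16}$$
where the $t$th term uses the direction $\mathrm{sgn}(Y_t)u$. All terms are nonnegative, so it suffices to show that some of them have a large sum.

W.h.p. one class $I\subset\mathcal T$ has $b_I=(\sum_IZ_t^2)^{1/2}\ge cb$. Then $|\bar z|\le Cb_In^{-1/2}$. Divide this range into a large fixed number of equal intervals, and let $y_t$, $t\in I$, be the distance from $Z_t$ to the interval containing $\bar z$. Then $y_t\le|Y_t|$, and Lemma 1(b) gives $\|y\|\ge cb$. When $y_t>0$, the interval also determines the sign of $Y_t$.

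There are boundedly many choices of class and interval. By a union bound we may fix one choice and condition on the $Z_t$, $t\in I$. The $y_t$ and the directions are then fixed, and the $W_t$, $t\in I$, are IID. Put $a_t=y_t/\|y\|$ and $\Lambda'=c\Lambda$. For $s\ge\Lambda/b$, the right side of eqn. (16) is at least
$$c\sum_Ia_t\,\Delta(W_t,\Lambda'a_t),\qquad\text{where }\sum_Ia_t^2=1.$$

Let $A$ be large and $\Lambda'\ge A$. Suppose first that all $a_t\le1/A$. Then $\sum a_t\min\{\Delta(W_t,\Lambda'a_t),1\}$ has variance at most $1$. By Lemma 6(b), its mean is at least $c\sum a_t\min(\Lambda'a_t,1)\ge cA$. If instead some $a_t>1/A$, that single term is at least $\Delta(W_t,\Lambda'/A)/A$, and Lemma 6(a) applies. Choose first $A$ and then $\Lambda$ large. $\Box$

### *D.2 Proof of Theorem 3*

(a) Take $\eta$ from Lemma 5 and put $\eta_0=\min(\eta/4,\kappa/16)$. Let $v=\lambda P_0(h_1,\dots,h_m)^T$. The kernel of $P_0$ is the column space of $\mathbf X(\beta_0)$, so $|v|$ is a fixed positive multiple of $|\lambda|$.

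By Lemmas 3 and 4, with probability tending to one $g$ is good and $rb\le n^\eta$ at $\hat\beta$. Eqn. (7) then gives $|v(\hat\beta)-v|b\le n^{-1/4}$. By Lemma 5(a), $T(\hat\beta)=S(v)+o_p(1)$. Since $|v|b\to\infty$ in probability, Lemma 7 gives $|S(v)|\to\infty$ in probability.

(b) Condition on the errors with $t\le0$, which have the same law under both models. Under eqn. (1), the sample is an invertible triangular affine function of $(Z_1,\dots,Z_n)$. Under eqn. (5), it is the same function of $(Z_1+s_1,\dots,Z_n+s_n)$. Here $s_t$ is determined by the earlier coordinates, and $\|s\|\le C|\lambda|(b+R_0)$.

Fix $x>0$ with $Kx^2\le8$. Modify the alternative by setting the shifts to zero from the first time at which $\sum s_t^2$ would exceed $x^2$. This changes its law by at most $\Pr(\|s\|>x)$ in total variation.

By eqn. (2),
$$\int\{f(z)f(z-s)\}^{1/2}dz\ge1-Ks^2/8.$$
Backward induction on $t$ shows that, if at most $y$ of the budget $x^2$ remains, the conditional laws of the remaining coordinates have Hellinger affinity at least $1-Ky/8$. The null law and the modified alternative thus have affinity at least $1-Kx^2/8$, and total variation distance at most $K^{1/2}x/2$. The distance between the original laws is at most
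$$K^{1/2}x/2+\Pr\{C|\lambda|(b+R_0)>x\}.$$
Since $R_0\le Cb$ w.h.p., the result follows on letting $n\to\infty$ and then $x\to0$. $\Box$

### *D.3 Proof of Theorem 4*

Write $\tau_0=\beta_{0i}$. For the matrix $P$ of §5, eqn. (7) reads
$$v(\beta)=w(\beta_i-\tau_0)+O(r^2),\qquad c\le w\le C.$$
Take $\eta$ from Lemma 5. By Lemma 3, $|\hat\beta-\beta_0|b\le n^{\eta/2}$ w.h.p. Consider the window $|\tau-\tau_0|b\le4n^{\eta/2}$. The parameter points used by $T_i$ in this window satisfy $rb\le n^\eta$, and the remainder $O(r^2)$ is $o(n^{-1/4}/b)$.

Fix $\epsilon>0$. Choose $\Lambda$ by Lemma 7 for the level $|x|+1$ and the directions $u=\pm1$. Apply Lemma 5(b) with $v=\pm\Lambda2^{-j}$, taking a union bound over the $O(\log n)$ possible values of $j=\lfloor\log_2b\rfloor$. With probability at least $1-2\epsilon-o(1)$, throughout the window,
$$T_i(\tau)>x\ \text{ if }\tau\ge\tau_0+\frac{2\Lambda}{wb},\qquad T_i(\tau)<x\ \text{ if }\tau\le\tau_0-\frac{2\Lambda}{wb}.$$
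So there is an upcrossing within $3\Lambda/(wb)$ of $\tau_0$. An upcrossing nearest to $\hat\beta_i$ is then within $3n^{\eta/2}/b$ of $\tau_0$. By the last display it too is within $3\Lambda/(wb)$. This proves that $b|\hat\tau(x)-\tau_0|=O_p(1)$ uniformly.

Now apply Lemma 5(b) with $v=0$. If $S(0)<x-n^{-c}$, then $T_i(\tau)<x$ for all $\tau\le\tau_0$ in the window, and so $\hat\tau(x)>\tau_0$. If $S(0)>x+n^{-c}$, then $T_i(\tau)>x$ for all $\tau\ge\tau_0-e^{-\ell}$ in the window, and so $\hat\tau(x)<\tau_0$.

By Theorem 1 and Lemma 4, $S(0)$ is uniformly asymptotically standard normal. Since $\epsilon$ is arbitrary, $\hat\tau(x)-\tau_0$ has the sign of $x-S(0)$ with probability tending uniformly to one. Both coverage statements follow. $\Box$
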